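\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\allowdisplaybreaks
\newcommand{\subheading}[1]{\medskip\noindent{\it #1.}\par\smallskip}
\newcommand{\id}{{\rm id}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bi}{{\mathbf i}}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\done}{\hfill $\square$\par\medskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title[Bi-free and tensor independence]
{Bi-free independence has no finite positive reduction to tensor independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boolean and monotone independent random variables can be realized as simple tensors, and free random variables as infinite series of simple tensors. We show that this unification by means of tensor independence has a limit. Voiculescu's bi-free independence admits no reduction to tensor independence in the sense of Franz, if the reduction is to use $*$-algebras, states and algebraic tensor products. More strongly, every natural and coassociative realization of this kind has to represent the trivial probability space on an infinite-dimensional space. The proof uses traces of transfer operators built from the left and right translations of free groups. The result is sharp in two directions. If the counit axiom is dropped, sums of four simple tensors suffice. If von Neumann tensor products are allowed, all axioms can be satisfied for countably generated algebras of bounded elements.
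\end{abstract}
\maketitle

\section{Introduction}

Tensor independence comes with tools that other notions of noncommutative independence lack. Its convolutions are bilinear and are implemented by bialgebras, and its L\'evy processes can be constructed on Boson Fock spaces \cite{Sch}. One would therefore like to express the other notions through it. The basic example is due to Lenczewski \cite{L1}: if two algebras are extended by a projection $p$ and their states are extended suitably, then the variables
\[
a\otimes p\quad{\rm and}\quad p\otimes b
\]
are Boolean independent in the tensor product state. He also realized free random variables as infinite series
\[
\sum_{j=1}^{\infty}a(j)\quad{\rm and}\quad \sum_{j=1}^{\infty}b(j)
\]
of simple tensors, called orthogonal replicas \cite{L1,L2}. The colors $j$ are the heights of Motzkin paths, and the decomposition of free cumulants in \cite{L3} is derived from these series. The aim stated in \cite{L1,L2} is to unify the notions of independence by reducing them to the tensor one.

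Franz \cite[Definition 2.4.1]{F2} gave this aim a precise meaning. A {\it reduction} of a product $\boxdot$ of probability spaces to the tensor product assigns to each space $\bA$ an extension $F(\bA)$, in a functorial way, together with state-preserving homomorphisms
\[
\Delta:F(\bA_1\boxdot\bA_2)\rightarrow F(\bA_1)\otimes F(\bA_2)
\]
which are natural and coassociative and admit a counit. The tensor product is algebraic, so independent variables become finite sums of simple tensors. These axioms allow one to pass from dual groups to bialgebras. Franz reduced Boolean, monotone and anti-monotone independence in this way, applied the result to L\'evy processes, and asked about free independence \cite{F1,F2}.

Together with tensor independence, these are the five notions of Muraki's classification \cite{Mu}. The list grew when Voiculescu \cite{V} introduced {\it bi-free independence}, which describes the left and right actions on a free product at the same time. It is positive and associative, it is the leading example of a multi-faced universal independence \cite{GHU,MS}, and the five earlier notions can be modelled in its framework \cite{Sk}. We ask whether all positive associative universal independences can be reduced to tensor independence.

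We show that the answer is negative for reductions which use states. Suppose that $F$ takes values in $*$-algebras with states and that $\Delta$ is natural and coassociative for the bi-free product, with values in algebraic tensor products. Let ${\mathbf 0}$ be the trivial probability space and let $K({\mathbf 0})$ be the GNS space of $F({\mathbf 0})$. Our main result, Theorem 6.5, says that
\[
\dim K({\mathbf 0})=\infty .
\]
A counit would make this space one-dimensional, so bi-free independence has no reduction of this kind. Nothing is assumed about the form of $F(\bA)$, which may depend on the state in an arbitrary way, and $\Delta$ is not required to be symmetric. We know of no earlier positive associative universal independence for which reductions have been ruled out.

The proof rests on the following observation. A left operator can add two letters at the beginning of a word and a right operator can remove two letters from its end. Thus a word of length $2n$ can be renewed indefinitely, like a queue. In a tensor realization, each of the two factors holds a share of such a word. We combine the first share of a word of length $2m$ with the second share of a word of length $2n$ and obtain a finite-dimensional transfer operator $C_{m,n}$. We prove that $C_{m,n}$ is nilpotent for $m<n$, whereas $C_{n,n}$ has at least one and at most a fixed number of nonzero eigenvalues. Consequently, one of the matrices
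\[
\left(\Tr\, C_{m,n}^{\,p}\right)_{m,n\geq 2},\qquad p=1,2,\ldots,
\]
has infinite rank. For finite sums of simple tensors they all have finite rank. This last step is borrowed from the rank method of communication complexity \cite{MeS}. The main work is to control the entanglement between the two shares, about which the axioms say nothing explicit.

Two constructions show that the result is sharp. Without a counit, bi-free independence has a coassociative realization by sums of four simple tensors (Theorem 7.2). With von Neumann tensor products in place of algebraic ones, it has a reduction, counit included, on countably generated algebras of bounded elements (Theorem 8.1). In this sense, infinite sums of the kind used in \cite{L2,L3} cannot be avoided for bi-freeness.

Our obstruction needs both faces, so it has no bearing on Franz's question about one-faced freeness. We also do not treat reductions with non-positive functionals or with $C^*$-tensor products.

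Section 2 contains the definitions. In Sections 3 and 4 we apply a tensor realization to free groups and introduce balanced vectors. Section 5 bounds the dimension of the space of such vectors, and Section 6 proves the main theorem. The two constructions are given in Sections 7 and 8.

\section{Bi-free products and reductions}

All algebras are complex $*$-algebras, and all homomorphisms and representations preserve the involution. The symbol $\otimes$ denotes the algebraic tensor product. For algebras, $*$ denotes the free product without identification of units. A {\it probability space} is a unital algebra with a state. Morphisms of probability spaces are unital state-preserving homomorphisms.

\subheading{The bi-free product}

A {\it pointed space} is an inner product space $H$ with a unit vector $\xi$. We write $H^{\circ}=\xi^{\perp}$. The free product of pointed spaces is
\[
H_1*\cdots *H_k={\mathbb C}\xi\oplus\bigoplus_{n\geq 1}\;\bigoplus_{i_1\neq\cdots\neq i_n}
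H_{i_1}^{\circ}\otimes\cdots\otimes H_{i_n}^{\circ}.
\]
It can be written as $H_i\otimes H'$, where $H'$ is spanned by $\xi$ and the tensors which do not begin in $H_i^{\circ}$. The {\it left action} of an operator $c$ on $H_i$ is $c\otimes 1$. Its {\it right action} is defined in the same way at the other end of the tensors.

\begin{Definition}
{\rm A {\it two-faced space} is a triple $\bA=(A^{\ell},A^{r},\varphi)$, where the {\it faces} $A^{\ell},A^{r}$ are algebras, not necessarily unital, and $\varphi$ is a state on
\[
A:={\mathbb C}1\oplus(A^{\ell}*A^{r}).
\]
A morphism is a pair of homomorphisms of the faces which induces a morphism of the probability spaces $(A,\varphi)$. The {\it bi-free product} is
\[
\bA_1\boxdot\bA_2=(A_1^{\ell}*A_2^{\ell},\;A_1^{r}*A_2^{r},\;\varphi),
\]
where $\varphi$ is obtained as follows. Represent $A_i$ on a pointed space $H_i$ so that $\varphi_i$ is the vector state. Let the left faces act on $H_1*H_2$ by left actions and the right faces by right actions, and take the vector state of $\xi$.}
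\end{Definition}

The state does not depend on the representations chosen, and the product is functorial and associative \cite{V}. Its unit is the space ${\mathbf 0}$ whose faces are zero. We suppress the canonical associativity and unit isomorphisms.

We call $\bA$ {\it bounded} if its faces are countably generated and each of their elements is uniformly bounded in all representations on inner product spaces. Bounded spaces are closed under $\boxdot$.

\subheading{Reductions}

\begin{Definition}
{\rm A {\it weak reduction} of bi-free independence to tensor independence consists of a functor $F$ from two-faced spaces to probability spaces and of natural morphisms
\[
J:(A,\varphi)\rightarrow F(\bA),\qquad
\Delta:F(\bA_1\boxdot\bA_2)\rightarrow F(\bA_1)\otimes F(\bA_2),
\]
where the tensor product carries the product state, such that
\[
(\Delta\otimes\id)\Delta=(\id\otimes\Delta)\Delta
\quad{\rm on}\quad F(\bA_1\boxdot\bA_2\boxdot\bA_3).
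\]
It is a {\it reduction} if there is also a morphism $\varepsilon:F({\mathbf 0})\rightarrow{\mathbb C}$, the {\it counit}, such that $(\id\otimes\varepsilon)\Delta=\id$ on $F(\bA\boxdot{\mathbf 0})$ and $(\varepsilon\otimes\id)\Delta=\id$ on $F({\mathbf 0}\boxdot\bA)$. We use the same terms when $F$ is defined only on bounded spaces.}
\end{Definition}

A reduction is thus a cotensor functor together with a natural transformation $J$. This is Franz's notion \cite{F2}, taken in categories of $*$-algebras with states.

\begin{Example}
{\rm The model for this definition is the reduction of Boolean independence \cite{F1,L1}. There $F$ adjoins a unit and a projection $p$ to the given algebra, and
\[
\Delta(a_1)=a_1\otimes p,\qquad \Delta(a_2)=p\otimes a_2,\qquad \Delta(p)=p\otimes p
\]
for $a_i$ in the $i$th algebra. The value of $F$ on the zero algebra is ${\mathbb C}[p]$, and $\varepsilon(p)=1$.}
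\end{Example}

\begin{Remark}
{\rm One may prefer unital faces and free products with identified units. Adjoining units is a product-preserving functor from our category to that one, so a weak reduction there gives a weak reduction here. Our negative result therefore covers both conventions.}
\end{Remark}

The {\it GNS space} of a probability space $(B,\Phi)$ is the inner product space $B/\{b:\Phi(b^*b)=0\}$, without completion. It is a left $B$-module, and $\Omega$ denotes the class of $1$. A morphism $f$ induces an isometry $f_{\#}$ of GNS spaces such that
\[
f_{\#}\Omega=\Omega\quad{\rm and}\quad f_{\#}(b\zeta)=f(b)f_{\#}\zeta .
\]
The GNS space of a tensor product is the tensor product of the GNS spaces. For a weak reduction, $K(\bA)$ denotes the GNS space of $F(\bA)$, and we abbreviate $F(f)_{\#}$ to $f_{\#}$.

\section{Words and their supports}

In Sections 3--6 we fix a weak reduction defined on bounded spaces. All groups are countable, and $e$ is the neutral element.

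For a group $G$, let both faces of $\bA(G)$ be the augmentation ideal of ${\mathbb C}[G]$. The associated unital algebra is generated by two copies of $G$, whose elements we write as $\ell(v)$ and $r(v)$. The state is the vector state of $\delta_e$ for the representation
\[
\ell(v)\delta_w=\delta_{vw},\qquad r(v)\delta_w=\delta_{wv^{-1}}
\]
on the space $H(G)$ with orthonormal basis $(\delta_w)_{w\in G}$. The space $\bA(G)$ is bounded, and injective group homomorphisms induce morphisms. Reduced words identify $H(G_1*G_2)$ with $H(G_1)*H(G_2)$, and under this identification
\[
\bA(G_1*G_2)=\bA(G_1)\boxdot\bA(G_2).
\]
We write $K(G)=K(\bA(G))$. In particular, $K(\{e\})=K({\mathbf 0})$.

Let $\Delta_k$ be the iterate of $\Delta$ with $k$ tensor factors, where $\Delta_1=\id$. An injective homomorphism $f:G\rightarrow G_1*\cdots*G_k$ gives, through $\Delta_kF(f)$, an isometry
\[
f_{\#}:K(G)\rightarrow K(G_1)\otimes\cdots\otimes K(G_k).
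\]
The decomposition of the target of $f$ into free factors is part of this notation. For $v\in G_1*\cdots*G_k$, the elements $\Delta_kJ(\ell(v))$ and $\Delta_kJ(r(v))$ act on this tensor product as bijective isometries, which we again denote by $\ell(v)$ and $r(v)$. We put
\[
[w]=\ell(w)\Omega\in K(G_1)\otimes\cdots\otimes K(G_k).
\]

\begin{Proposition}
For $1\leq i\leq k$, let $f_i$ be an injective homomorphism of $G_i$ into a free product. Put $h=f_1*\cdots*f_k$ and $V=f_{1\#}\otimes\cdots\otimes f_{k\#}$. Then
\begin{enumerate}
\item $Vf_{\#}=(hf)_{\#}$ for every injective $f:G\rightarrow G_1*\cdots*G_k$,
\item $V\ell(v)=\ell(h(v))V$, $\;Vr(v)=r(h(v))V$ and $V[w]=[h(w)]$,
\item $\ell(v)[w]=[vw]$ and $r(v)[w]=[wv^{-1}]$.
\end{enumerate}
\end{Proposition}
{\it Proof.}
Naturality and coassociativity of $\Delta$ give (1). Together with naturality of $J$ they give (2). The first formula in (3) is clear. The element $r(v)\ell(w)-\ell(wv^{-1})$ annihilates $\delta_e$. Since $\Delta_kJ$ preserves states, its image annihilates $\Omega$, which is the second formula.
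\done

The {\it left support} of a vector $\zeta\in K\otimes K'$ is the smallest subspace $S\subseteq K$ such that $\zeta\in S\otimes K'$. The {\it right support} is defined similarly. The two supports have the same finite dimension. If an injective linear map is applied to one factor, it transports the support in that factor and does not change the other support.

\begin{Lemma}
Let $w,w'\in G_1*G_2$ and $h\in G_2\setminus\{e\}$. Suppose that exactly one syllable of the reduced form of $w$ equals $h$ and that no syllable of $w'$ does. Then the right supports of $[w]$ and $[w']$ are orthogonal in $K(G_2)$.
\end{Lemma}
{\it Proof.}
Let $u$ be the operator on $H(G_2)$ which changes the sign of $\delta_h$ and fixes the other basis vectors. Let $B$ be the algebra generated by $u$ and by the left and right translations. Take $B$ for both faces of a space ${\mathbf B}$, with the vector state of $\delta_e$. This space is bounded, because $B$ is spanned by countably many unitaries. The translations define a morphism $j:\bA(G_2)\rightarrow{\mathbf B}$, and conjugation by $u$ defines an automorphism $\theta$ of ${\mathbf B}$.

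Represent $\bA(G_1)\boxdot{\mathbf B}$ on $H(G_1*G_2)$. The automorphism $\id\boxdot\theta$ is implemented by the operator which applies $u$ to every syllable from $G_2$. This operator fixes $\delta_e$ and $\delta_{w'}$ and changes the sign of $\delta_w$. Hence, for $c=(\id\boxdot j)(\ell(w))$, the element $(\id\boxdot\theta)(c)+c$ annihilates $\delta_e$. Applying $\Delta J$ and using naturality, we get the first of the equations
\[
(1\otimes\theta_{\#}j_{\#})[w]=-(1\otimes j_{\#})[w],\qquad
(1\otimes\theta_{\#}j_{\#})[w']=(1\otimes j_{\#})[w'].
\]
The second is obtained in the same way. Thus the isometry $j_{\#}$ maps the two supports into the eigenspaces of the isometry $\theta_{\#}$ for $-1$ and $1$, and these are orthogonal.
\done

\section{Balanced vectors}

Let $X$ and $Y$ be the free groups on generators $(x_i)_{i\in{\mathbb Z}}$ and $(y_i)_{i\in{\mathbb Z}}$. Let $X_n$ and $Y_n$ be the subgroups generated by those with $1\leq i\leq n$, and put
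\[
w_n=x_1y_1x_2y_2\cdots x_ny_n .
\]
Denote by $S_n\subseteq K(X)$ and $T_n\subseteq K(Y)$ the supports of $[w_n]$, and by $P_n$ and $Q_n$ the orthogonal projections onto them. These are the two shares of a word mentioned in the Introduction.

A letter from a third group, placed between two letters of $w_n$, can be attached to either of its neighbors. The next definition describes the vectors for which the choice makes no difference.

\begin{Definition}
{\rm Let $Z$ be a group. By {\it insertions} we mean homomorphisms $f:X\rightarrow X*Z$ and $g:Y\rightarrow Z*Y$ such that
\[
f(x_i)\in Zx_iZ\quad{\rm and}\quad g(y_i)\in Zy_iZ
\]
for all $i$. They are injective, as one sees by sending $Z$ to $e$. A vector $\zeta\in K(X)\otimes K(Y)$ is {\it $(f,g)$-balanced} if
\[
(f_{\#}\otimes 1)\zeta=(1\otimes g_{\#})\zeta\quad{\rm in}\quad K(X)\otimes K(Z)\otimes K(Y).
\]}
\end{Definition}

\begin{Lemma}
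Let $f,g$ be insertions.
\begin{enumerate}
\item If $v\in X*Y$ satisfies $(f*\id)(v)=(\id*g)(v)$, then $\ell(v)$, $r(v)$ and their inverses preserve the space of $(f,g)$-balanced vectors.
\item Let $\alpha$ and $\beta$ be automorphisms which permute the generators of $X$ and $Y$, and put $f^{\alpha}=(\alpha*\id)f\alpha^{-1}$ and $g^{\beta}=(\id*\beta)g\beta^{-1}$. Then $\zeta$ is $(f,g)$-balanced if and only if $(\alpha_{\#}\otimes\beta_{\#})\zeta$ is $(f^{\alpha},g^{\beta})$-balanced.
\item Whether $\zeta\in S_m\otimes T_n$ is $(f,g)$-balanced depends only on the restrictions of $f$ to $X_m$ and of $g$ to $Y_n$.
\end{enumerate}
\end{Lemma}
{\it Proof.}
Part (1) follows from Proposition 3.1(2). For (2), apply $\alpha_{\#}\otimes 1\otimes\beta_{\#}$ to the defining equation. For (3), let $\iota:X_m\rightarrow X$ be the inclusion. Since $w_m\in X_m*Y$, we have $S_m\subseteq\iota_{\#}K(X_m)$, and $f_{\#}\iota_{\#}=(f\iota)_{\#}$. The same applies to $T_n$ and $g$.
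\done

The following lemma is a form of the familiar fact that a quantum channel with a faithful invariant state leaves the complement of an invariant subspace invariant.

\begin{Lemma}
Let $f,g$ be insertions with $f(x_1)\in x_1Z$ and $g(y_n)\in Zy_n$. Then
\[
f_{\#}S_m\subseteq S_m\otimes K(Z),\qquad g_{\#}T_n\subseteq K(Z)\otimes T_n,
\]
and $P_m\otimes Q_n$ preserves the space of $(f,g)$-balanced vectors.
\end{Lemma}
{\it Proof.}
In $(f*\id)(w_m)$, every inserted element stands next to some $y_i$, once adjacent elements of $Z$ are multiplied together. Hence $(f*\id)(w_m)=(\id*g')(w_m)$ for some insertion $g'$. Therefore
\[
(f_{\#}\otimes 1)[w_m]=(1\otimes g'_{\#})[w_m]\in S_m\otimes K(Z)\otimes K(Y),
\]
which gives the first inclusion. The second is symmetric.

Let $\zeta$ be $(f,g)$-balanced. Put $V=f_{\#}\otimes 1$, $W=1\otimes g_{\#}$, $P=P_m\otimes 1\otimes 1$ and $\zeta_1=(P_m\otimes 1)\zeta$. Then $W\zeta_1=PW\zeta=PV\zeta$, and $PV\zeta_1=V\zeta_1$ by the first inclusion. Consequently,
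\[
\langle V\zeta_1,W\zeta_1\rangle=\langle V\zeta_1,V\zeta\rangle=\langle\zeta_1,\zeta\rangle=\|\zeta_1\|^2.
\]
Both $V\zeta_1$ and $W\zeta_1$ have norm $\|\zeta_1\|$, so they are equal. Thus $\zeta_1$ is balanced. The same argument applies to $1\otimes Q_n$.
\done

\begin{Definition}
{\rm For a sequence $\bz=(z_1,z_2,\ldots)$ in a group $Z$, put $z_j=e$ for $j\leq 0$ and
\[
f_{\bz}(x_i)=z_{2i-2}\,x_i\,z_{2i-1},\qquad g_{\bz}(y_i)=z_{2i-1}\,y_i\,z_{2i}.
\]
A vector is {\it $k$-balanced} if it is $(f_{\bz},g_{\bz})$-balanced for every $Z$ and every $\bz$ such that $z_j=e$ for $j>k$.}
\end{Definition}

A $k$-balanced vector is $k'$-balanced for $0\leq k'\leq k$. If $z_j=e$ for $j>2n-1$, then both $f_{\bz}*\id$ and $\id*g_{\bz}$ send $w_n$ to
\begin{equation}
x_1z_1y_1z_2x_2z_3\cdots x_nz_{2n-1}y_n .
\tag{4.1}
\end{equation}
Hence $[w_n]$ is $(2n-1)$-balanced.

\begin{Lemma}
Suppose that $d_0=\dim K({\mathbf 0})<\infty$. The orthogonal projection of $S_m\otimes T_n$ onto its $0$-balanced vectors has the form
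\[
E_{m,n}=\sum_{k=1}^{d_0}\phi_{k,m}^{*}\otimes\psi_{k,n},
\]
where $\phi_{k,m}\in{\rm End}(S_m)$ does not depend on $n$ and $\psi_{k,n}\in{\rm End}(T_n)$ does not depend on $m$.
\end{Lemma}
{\it Proof.}
Put $M=K(\{e\})$. By Lemma 4.3, the insertions with $Z=\{e\}$ give isometries
\[
\phi:S_m\rightarrow S_m\otimes M,\qquad \psi:T_n\rightarrow M\otimes T_n .
\]
A vector $\zeta$ is $0$-balanced exactly when $(\phi\otimes 1)\zeta=(1\otimes\psi)\zeta$, since the equation for a general $Z$ follows by applying the isometry $M\rightarrow K(Z)$. Define the contraction
\[
E=(\phi^*\otimes 1)(1\otimes\psi).
\]
Expansion in an orthonormal basis of $M$ shows that it has the required form.

Let $\delta:M\rightarrow M\otimes M$ be the isometry induced by $\Delta$. By coassociativity, $(\phi\otimes 1)\phi=(1\otimes\delta)\phi$ and $(1\otimes\psi)\psi=(\delta\otimes 1)\psi$. Hence
\begin{eqnarray*}
E^2&=&\big(((\phi\otimes 1)\phi)^*\otimes 1\big)\big(1\otimes((1\otimes\psi)\psi)\big)\\
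&=&(\phi^*\otimes 1)(1\otimes\delta^*\delta\otimes 1)(1\otimes\psi)\;=\;E.
\end{eqnarray*}
An idempotent contraction is an orthogonal projection. Finally, $E\zeta=\zeta$ if and only if $\langle(\phi\otimes 1)\zeta,(1\otimes\psi)\zeta\rangle=\|\zeta\|^2$, that is, if and only if $\zeta$ is $0$-balanced.
\done

\section{A uniform dimension bound}

The dimension of $S_n\otimes T_n$ may grow exponentially with $n$. We show that its subspace of $(2n-1)$-balanced vectors does not grow. The idea is to deform the alternating word (4.1) into a word in which all $x_i$ precede all $y_j$.

\begin{Proposition}
Let $\kappa=\dim S_1$. For every $n\geq 2$, the space $N_n$ of $(2n-1)$-balanced vectors in $S_n\otimes T_n$ has dimension at most $\kappa^2$.
\end{Proposition}
{\it Proof.}
Let $\eta\in N_n$. Since $S_n$ and $T_n$ are the supports of $[w_n]$, there are unique $a\in{\rm End}(S_n)$ and $b\in{\rm End}(T_n)$ such that
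\[
\eta=(a\otimes 1)[w_n]=(1\otimes b)[w_n].
\]
They depend linearly on $\eta$. Extend them by zero on the orthogonal complements. Call a word $w\in X*Z*Y$ {\it good} if
\begin{equation}
(a\otimes 1\otimes 1)[w]=(1\otimes 1\otimes b)[w].
\tag{5.1}
\end{equation}
If $Z$ is written as a free product of two subgroups, in either order, we may replace $K(Z)$ in (5.1) by the corresponding tensor product. Indeed, this amounts to applying an isometry to the middle factor.

{\it Step 1. Every word $w$ of the form {\rm (4.1)} is good.}
We have $[w]=(1\otimes g_{\bz\#})[w_n]=(f_{\bz\#}\otimes 1)[w_n]$. The two sides of (5.1) are therefore $(1\otimes g_{\bz\#})\eta$ and $(f_{\bz\#}\otimes 1)\eta$, which are equal.

{\it Step 2. Other orders of the letters.}
Put $N=2n$. Let $Z'$ and $Z''$ be the free groups on $s_1,\ldots,s_N$ and $t_1,\ldots,t_N$, and let $Z=Z'*Z''$. Consider all sequences
\[
\bi=(1=i_1<\cdots<i_n\leq N),\qquad \bj=(1\leq j_1<\cdots<j_n=N).
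\]
Define injective homomorphisms $f_{\bi}:X_N\rightarrow X*Z'$ and $g_{\bj}:Y_N\rightarrow Z''*Y$ by
\[
f_{\bi}(x_{i_k})=x_k,\qquad g_{\bj}(y_{j_k})=y_k,
\]
and by $f_{\bi}(x_i)=s_i$, $g_{\bj}(y_j)=t_j$ for the remaining indices. We claim that all words
\[
w_{\bi,\bj}=(f_{\bi}*g_{\bj})(w_N)
\]
are good. Regard $[w_N]$ as a vector in $K(X_N)\otimes K(Y_N)$. With $a_{\bi}=(a\otimes 1)f_{\bi\#}$ and $b_{\bj}=(1\otimes b)g_{\bj\#}$, the claim reads
\begin{equation}
(a_{\bi}\otimes g_{\bj\#})[w_N]=(f_{\bi\#}\otimes b_{\bj})[w_N].
\tag{5.2}
\end{equation}

Say that $\bi$ and $\bj$ {\it interlace} if
\[
i_1\leq j_1<i_2\leq j_2<\cdots<i_n\leq j_n .
\]
In this case $w_{\bi,\bj}$ has the form (4.1), so (5.2) holds by Step 1. The vector (5.2) then has its right support in the range of $g_{\bj\#}$ and its left support in the range of $f_{\bi\#}$. Hence it equals $(f_{\bi\#}\otimes g_{\bj\#})\vartheta$ for some $\vartheta\in K(X_N)\otimes K(Y_N)$. By injectivity,
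\begin{equation}
(a_{\bi}\otimes 1)[w_N]=(f_{\bi\#}\otimes 1)\vartheta,\qquad
(1\otimes b_{\bj})[w_N]=(1\otimes g_{\bj\#})\vartheta .
\tag{5.3}
\end{equation}
The first equation determines $\vartheta$ from $\bi$ alone, and the second determines it from $\bj$ alone.

The bipartite graph of interlacing pairs is connected. Indeed, every $\bi$ interlaces with $(i_1,\ldots,i_{n-1},N)$, and every $\bj$ interlaces with $(1,j_1+1,\ldots,j_{n-1}+1)$. Two such moves take $\bi$ to $(1,i_1+1,\ldots,i_{n-1}+1)$, and repeating them leads to $(1,\ldots,n)$. Therefore a single vector $\vartheta$ satisfies (5.3) for all $\bi$ and all $\bj$. This gives (5.2) for all pairs, interlacing or not.

{\it Step 3. The separated word.}
For $\bi=(1,\ldots,n)$ and $\bj=(n+1,\ldots,2n)$ we obtain the good word $w=w'w''$, where
\[
w'=x_1t_1\cdots x_nt_n\in X*Z'',\qquad
w''=s_{n+1}y_1\cdots s_{2n}y_n\in Z'*Y .
\]
Now split $Z$ in the opposite order, as $Z''*Z'$, so that
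\[
[w]\in\big(K(X)\otimes K(Z'')\big)\otimes\big(K(Z')\otimes K(Y)\big).
\]
This vector is the image of $[x_1y_1]$ under the isometries induced by the injective homomorphisms $x_1\mapsto w'$ of $X_1$ and $y_1\mapsto w''$ of $Y_1$. Its supports $S$ and $T$ with respect to the indicated bracketing thus have dimension $\kappa$. They do not depend on $\eta$. The left side of (5.1) has right support in $T$, and the right side has left support in $S$. We get a linear map
\[
N_n\rightarrow S\otimes T,\qquad \eta\mapsto(a\otimes 1\otimes 1\otimes 1)[w].
\]

It remains to see that this map is injective. We have $w=(\id*h)(w_n)$, where $h(y_i)=t_i$ for $i<n$ and $h(y_n)=t_nw''$. The homomorphism $h$ is injective on $Y_n$, as one sees by sending $Z'*Y$ to $e$. Hence the image of $\eta$ is $(1\otimes h_{\#})\eta$, when $\eta$ is regarded as a vector in $K(X)\otimes K(Y_n)$. It vanishes only for $\eta=0$, and so $\dim N_n\leq\kappa^2$.
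\done

\section{Transfer operators}

Define permutations of the generators of $X$ and $Y$ by
\[
\alpha(x_{-1})=x_1,\quad \alpha(x_0)=x_2,\quad \alpha(x_1)=x_0,\quad
\alpha(x_i)=x_{i+1}\;\;{\rm for}\;\;|i|\geq 2,
\]
and $\beta(y_i)=y_{i+1}$ for all $i$. Put
\[
v=x_{-1}y_0x_0x_1^{-1}.
\]

\begin{Definition}
{\rm For $m,n\geq 2$, let
\[
U_{m,n}=(\alpha_{\#}\otimes\beta_{\#})\,\ell(v)\,r(x_my_n).
\]
This is a bijective isometry of $K(X)\otimes K(Y)$. Let $V_{m,n}$ be the restriction of $(P_m\otimes Q_n)U_{m,n}$ to $S_m\otimes T_n$. The {\it transfer operator} is
\[
C_{m,n}=V_{m,n}E_{m,n}\in{\rm End}(S_m\otimes T_n),
\]
where $E_{m,n}$ is the orthogonal projection onto the $0$-balanced vectors.}
\end{Definition}

For $m=n$, the three factors of $U_{n,n}$ act on the word $w_n$ as follows:
\[
w_n\;\mapsto\; w_{n-1}\;\mapsto\;
x_{-1}y_0\,x_0y_1\,x_2y_2\cdots x_{n-1}y_{n-1}\;\mapsto\; w_n .
\]
Therefore
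\begin{equation}
C_{n,n}[w_n]=[w_n].
\tag{6.1}
\end{equation}
Note that $v$ also replaces the old first letter $x_1$ by $x_0$. In this way both new gaps between letters lie inside $v$, which is used in the next lemma.

\begin{Lemma}
Let $2\leq m\leq n$. If $\zeta\in S_m\otimes T_n$ is $k$-balanced, then $V_{m,n}\zeta$ is $\min(k+2,2m-1)$-balanced. Consequently, all vectors in the range of $C_{m,n}^{\,m}$ are $(2m-1)$-balanced.
\end{Lemma}
{\it Proof.}
Let $z_j=e$ for $j>\min(k+2,2m-1)$. Define insertions by
\[
f(x_{-1})=x_{-1}z_1,\qquad f(x_0)=z_2x_0z_3,\qquad f(x_1)=x_1z_3,
\]
\[
f(x_i)=z_{2i}\,x_i\,z_{2i+1}\quad(i\geq 2),\qquad
g(y_i)=z_{2i+1}\,y_i\,z_{2i+2}\quad(i\geq 0),
\]
with all other generators fixed. On $X_m$ and $Y_n$ they agree with the insertions of Definition 4.4 for the sequence $(z_3,z_4,\ldots)$. By Lemma 4.2(3), the vector $\zeta$ is $(f,g)$-balanced.

We have $f(x_m)=x_m$ and $g(y_n)=y_n$, and also
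\[
(f*\id)(v)=x_{-1}z_1y_0z_2x_0x_1^{-1}=(\id*g)(v).
\]
By Lemma 4.2(1) and (2), the vector $U_{m,n}\zeta$ is $(f^{\alpha},g^{\beta})$-balanced. The insertions $f^{\alpha}$ and $g^{\beta}$ agree with $f_{\bz}$ and $g_{\bz}$ on $X_m$ and $Y_n$. Since $z_0=z_{2n}=e$, Lemma 4.3 applies to them. Thus $V_{m,n}\zeta$ is $(f^{\alpha},g^{\beta})$-balanced, and hence $(f_{\bz},g_{\bz})$-balanced by Lemma 4.2(3).

The last assertion follows by induction, because $E_{m,n}$ makes any vector $0$-balanced and fixes every $k$-balanced vector.
\done

\begin{Proposition}
For every $n\geq 2$ there is $p\in\{1,\ldots,\kappa^2\}$ such that $\Tr\,C_{n,n}^{\,p}\neq 0$.
\end{Proposition}
{\it Proof.}
By Lemma 6.2 and Proposition 5.1, the rank of $C_{n,n}^{\,n}$ is at most $\kappa^2$. So $C_{n,n}$ has $q\leq\kappa^2$ nonzero eigenvalues, counted with algebraic multiplicity, and $q\geq 1$ by (6.1). If their first $q$ power sums all vanished, Newton's identities would show that their product is zero.
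\done

\begin{Proposition}
If $2\leq m<n$, then $C_{m,n}^{\,m+1}=0$.
\end{Proposition}
{\it Proof.}
Let $Z$ be infinite cyclic with generator $z$. Consider the insertions
\[
f:x_m\mapsto x_mz,\qquad g:y_m\mapsto zy_m,\qquad g':y_n\mapsto zy_n,
\]
each of which fixes all other generators. Let $\eta$ be in the range of $C_{m,n}^{\,m}$. By Lemma 6.2 it is $(2m-1)$-balanced, and in particular $(f,g)$-balanced. The vector
\[
\eta'=C_{m,n}\eta=V_{m,n}\eta
\]
is $0$-balanced by the same lemma.

The insertions $f^{\alpha}$ and $(g')^{\beta}$ move only $x_{m+1}$ and $y_{n+1}$. Therefore $\eta'$ is $(f^{\alpha},(g')^{\beta})$-balanced by Lemma 4.2(3). Both $f*\id$ and $\id*g'$ fix $v$, and both send $x_my_n$ to $x_mzy_n$. By Lemma 4.2(2) and (1), the vector $U_{m,n}^{-1}\eta'$ is $(f,g')$-balanced. By Lemma 4.3, so is
\[
\eta''=(P_m\otimes Q_n)U_{m,n}^{-1}\eta'=V_{m,n}^*\eta'.
\]
It follows that
\begin{eqnarray*}
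\|\eta'\|^2\;=\;\langle\eta'',\eta\rangle
&=&\langle(f_{\#}\otimes 1)\eta'',(f_{\#}\otimes 1)\eta\rangle\\
&=&\langle(1\otimes g'_{\#})\eta'',(1\otimes g_{\#})\eta\rangle .
\end{eqnarray*}

It remains to show that $g_{\#}T_n\perp g'_{\#}T_n$. Apply Lemma 3.2 with $G_1=X$, $G_2=Z*Y$ and $h=zy_m$. This element occurs once as a syllable of $(\id*g)(w_n)$ and does not occur as a syllable of $(\id*g')(w_n)$. The right supports of these two words are the images of $T_n$ in $K(Z*Y)$ under the isometries induced by $g$ and $g'$. They are orthogonal, and they remain so after the isometry $K(Z*Y)\rightarrow K(Z)\otimes K(Y)$ is applied. Hence $\eta'=0$.
\done

\begin{Theorem}
For every weak reduction of bi-free independence to tensor independence in the sense of Definition 2.2, the GNS space of $F({\mathbf 0})$ is infinite-dimensional. In particular, there is no reduction in the sense of that definition. Both statements remain true if $F$ is defined only on bounded spaces.
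\end{Theorem}
{\it Proof.}
Suppose that $\dim K({\mathbf 0})<\infty$. The element
\[
\Delta J(r(x_1y_1))\in F(\bA(X_1))\otimes F(\bA(Y_1))
\]
is a finite sum of simple tensors. By naturality, $r(x_my_n)$ is obtained from it by applying the morphism induced by $x_1\mapsto x_m$ to the first factor and the one induced by $y_1\mapsto y_n$ to the second. The operator $\ell(v)$ is a fixed finite sum of simple tensors. Together with Lemma 4.5, this shows that there is a number $d$, independent of $m$ and $n$, such that
\[
C_{m,n}=\sum_{k=1}^{d}a_{k,m}\otimes b_{k,n}.
\]
Here $a_{k,m}\in{\rm End}(S_m)$ does not depend on $n$, and $b_{k,n}\in{\rm End}(T_n)$ does not depend on $m$. Hence
\[
\Tr\,C_{m,n}^{\,p}=\sum_{k_1,\ldots,k_p=1}^{d}
\Tr(a_{k_1,m}\cdots a_{k_p,m})\,\Tr(b_{k_1,n}\cdots b_{k_p,n}),
\]
so the matrix $(\Tr\,C_{m,n}^{\,p})_{m,n\geq 2}$ has rank at most $d^{\,p}$.

By Proposition 6.4 this matrix is triangular. It therefore has at most $d^{\,p}$ nonzero diagonal entries. By Proposition 6.3, however, every $n\geq 2$ gives a nonzero diagonal entry for some $p\leq\kappa^2$. This is a contradiction.

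Finally, a counit induces an isometry $K({\mathbf 0})\rightarrow{\mathbb C}$, so no weak reduction has one.
\done

\begin{Remark}
{\rm If a product of states with more than two faces restricts to the bi-free product when all but two faces are zero, then it has no reduction either. One only has to restrict $F$ to such spaces.}
\end{Remark}

\section{A weak reduction with four terms}

We now show that weak reductions exist. Regard ${\mathbb C}^2$ as a pointed space with orthonormal basis $\epsilon_0,\epsilon_1$ and distinguished vector $\epsilon_0$. Let $u_{ij}$, for $i,j\in\{0,1\}$, be the matrix units. For a pointed space $H$, put
\[
W(H)={\mathbb C}^2*H*{\mathbb C}^2 .
\]
Write $L$ and $R$ for the copies of $\epsilon_1$ in the first and the last factor. Then $W(H)$ is spanned by words whose letters are of three {\it kinds}, namely $L$, $R$ and vectors from $H^{\circ}$, with no two neighbors of the same kind. The empty word is denoted by $\Omega$. The letters $L$ and $R$ will stand for all algebras to the left and to the right of the given one. An isometry $V$ of pointed spaces induces an isometry $W(V)$, which acts letter by letter.

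A word $t\in W(H_1*H_2)$ has letters of four kinds, $L,1,2,R$. Let $t'\in W(H_1)$ be obtained by replacing each maximal run of letters of kinds $2,R$ by one letter $R$. Let $t''\in W(H_2)$ be obtained by replacing each maximal run of letters of kinds $L,1$ by one letter $L$.

\begin{Lemma}
The formula $Dt=t'\otimes t''$ defines natural isometries
\[
D:W(H_1*H_2)\rightarrow W(H_1)\otimes W(H_2),
\]
and $(D\otimes 1)D=(1\otimes D)D$.
\end{Lemma}
{\it Proof.}
For a fixed sequence of kinds, $D$ only permutes the tensor factors $H_1^{\circ}$ and $H_2^{\circ}$. The sequence of kinds of $t$ can be recovered from those of $t'$ and $t''$: replace the $k$th letter $R$ of $t'$ by the $k$th maximal run of $t''$ which contains no $L$. Thus different sequences have orthogonal images, and $D$ is an isometry. Naturality is clear.

Both iterates of $D$ send a word in $W(H_1*H_2*H_3)$ to a tensor product of three words. The $i$th of them is obtained by collapsing the runs of kinds preceding $i$ to $L$ and the runs of kinds following $i$ to $R$.
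\done

\begin{Theorem}
There is a weak reduction of bi-free independence to tensor independence, defined on all two-faced spaces, in which $\Delta J(a)$ is a sum of four simple tensors for every element $a$ of a face of $\bA_1$ or $\bA_2$.
\end{Theorem}
{\it Proof.}
Let $F(\bA)$ be the unitization of the free product of the following algebras, taken for each $\sigma\in\{\ell,r\}$:
\begin{enumerate}
\item the face $A^{\sigma}$,
\item two copies $\mu_L^{\sigma}(M_2)$ and $\mu_R^{\sigma}(M_2)$ of the algebra of $2\times 2$ matrices,
\item the universal algebra of two commuting projections $p^{\sigma},q^{\sigma}$.
\end{enumerate}
Let $J$ be the inclusion. We omit $\sigma$ from formulas in which it is the same throughout, and we put $p_1=p$, $p_0=1-p$, $q_1=q$, $q_0=1-q$. Define
\begin{eqnarray*}
\Delta(c)&=&\sum_{i,j=0}^{1}p_i\,c\,p_j\otimes\mu_L(u_{ij})
\qquad{\rm for}\;\;c\in A_1^{\sigma}\;\;{\rm or}\;\;c\in\mu_L(M_2),\\
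\Delta(c)&=&\sum_{i,j=0}^{1}\mu_R(u_{ij})\otimes q_i\,c\,q_j
\qquad{\rm for}\;\;c\in A_2^{\sigma}\;\;{\rm or}\;\;c\in\mu_R(M_2),
\end{eqnarray*}
and $\Delta(p)=1\otimes p$, $\Delta(q)=q\otimes 1$. These formulas define homomorphisms on each free factor, so they extend to a natural unital homomorphism $\Delta$.

We check coassociativity on the generators of $F(\bA_1\boxdot\bA_2\boxdot\bA_3)$. For $c\in A_1^{\sigma}$ or $c\in\mu_L(M_2)$, both iterates give
\[
\sum_{i,j,k,l}p_i\,c\,p_j\otimes p_k\,\mu_L(u_{ij})\,p_l\otimes\mu_L(u_{kl}).
\]
The case of $A_3^{\sigma}$ and $\mu_R(M_2)$ is symmetric. For $c\in A_2^{\sigma}$, both give
\[
\sum_{i,j,k,l}\mu_R(u_{ij})\otimes p_kq_i\,c\,q_jp_l\otimes\mu_L(u_{kl}),
\]
since $p$ and $q$ commute. The cases of $p$ and $q$ are immediate.

To define the states, take a representation of $A$ on a pointed space $H$ with vector state $\varphi$, and represent $F(\bA)$ on $W(H)$ as follows. The algebras $\mu_L^{\ell}(M_2)$, $A^{\ell}$ and $\mu_R^{\ell}(M_2)$ act by the left actions of the three free factors. The projection $p^{\ell}$ selects the words whose first letter is $L$ or lies in $H^{\circ}$. The projection $q^{\ell}$ selects those whose first letter is $R$ or lies in $H^{\circ}$. For $\sigma=r$, use right actions and last letters.

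Equip $F(\bA)$ with the vector state of $\Omega$. It does not depend on $H$, because the embedding $V$ of the GNS space of $\varphi$ into $H$ gives an intertwiner $W(V)$. It follows that $F$ sends morphisms to morphisms. On $H\subseteq W(H)$, left and right actions agree with the original representation, so $J$ preserves states.

To prove that $\Delta$ preserves states, we use $H=H_1*H_2$ and verify that $\Delta(c)D=Dc$ for all generators $c$. By symmetry, it is enough to treat $p^{\ell}$, $A_1^{\ell}$ and $\mu_L^{\ell}(M_2)$. A word $t$ begins with a letter of kind $L$, $1$ or $2$ exactly when $t''$ begins with a letter of kind $L$ or $2$. This settles the case of $p^{\ell}$.

In the other two cases write $t=t_0t_1$, where $t_0$ is the maximal initial run of kinds $L,1$. Put $j=0$ if $t_0$ is empty and $j=1$ otherwise. Then
\[
ct=(ct_0)t_1,\qquad Dt=t_0t_1'\otimes L^{j}t_1'',\qquad p_j(t_0t_1')=t_0t_1'.
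\]
Decompose $ct_0=s_0+s_1$ in ${\mathbb C}^2*H_1$, where $s_0$ is a multiple of the empty word and $s_1$ is orthogonal to it. We obtain
\[
\Delta(c)Dt=s_0t_1'\otimes t_1''+s_1t_1'\otimes Lt_1''=D(ct),
\]
as required.
\done

\begin{Remark}
{\rm The term of $\Delta(c)$ with indices $i,j$ changes by $i-j$ the number of runs into which the two sides divide a word. The four terms are therefore indexed by the steps of a Motzkin path: one up step, one down step and two level steps. The replicas of \cite{L3} are indexed by its heights. Here the height is stored in every tensor factor, even in one whose algebra is trivial. Indeed, $K({\mathbf 0})=W({\mathbb C})$ is spanned by all alternating words in $L$ and $R$. By Theorem 6.5, it cannot be replaced by a finite-dimensional space.}
\end{Remark}

\section{A reduction with infinite sums}

By a {\it von Neumann reduction} we mean data as in Definition 2.2, counit included, with the following changes. Each $F(\bA)$ is a von Neumann algebra with a normal state, the maps $F(f)$, $\Delta$ and $\varepsilon$ are normal, and $\otimes$ is replaced by the von Neumann tensor product $\bar{\otimes}$.

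\begin{Theorem}
On bounded two-faced spaces, bi-free independence has a von Neumann reduction to tensor independence.
\end{Theorem}
{\it Proof.}
In this proof all inner product spaces are completed. Let $W^{+}(H)$ be the closed subspace of $W(H)$ spanned by $\Omega$ and by the words with at least one letter from $H^{\circ}$. Thus $W^{+}({\mathbb C})={\mathbb C}$. For a word $t\in W^{+}(H_1*H_2)$, put
\[
D^{+}t=\left\{
\begin{array}{ll}
t\otimes\Omega&\text{if $t$ has no letter of kind $2$},\\
\Omega\otimes t&\text{if $t$ has no letter of kind $1$},\\
t'\otimes t''&\text{otherwise}.
\end{array}\right.
\]
Equivalently, apply $D$ and then replace by $\Omega$ any word which consists only of the letters $L$ and $R$. By Lemma 7.1, these maps are natural coassociative isometries into $W^{+}(H_1)\otimes W^{+}(H_2)$. They are the identity if $H_1$ or $H_2$ is ${\mathbb C}$. The range of $D^{+}$ is the sum of the subspaces associated with certain pairs of sequences of kinds, and on each of them $(D^{+})^*$ is a permutation of tensor factors. Hence $(D^{+})^*$ is natural as well.

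For a bounded space $\bA$, consider all unital representations of $A$ on separable pointed Hilbert spaces $H$, with arbitrary vector states. Let $M(\bA)$ consist of the bounded families $c=(c_H)$ of operators on the spaces $W^{+}(H)$ such that
\[
c_{H'}W(V)=W(V)c_H\quad{\rm and}\quad c_{H'}^*W(V)=W(V)c_H^*
\]
for every isometric intertwiner $V:H\rightarrow H'$ of pointed spaces. Choose one representation in each isomorphism class. Then $M(\bA)$ is the commutant of the operators $W(V)$ and their adjoints on $\bigoplus_HW^{+}(H)$, so it is a von Neumann algebra.

Give $M(\bA)$ the normal state $c\mapsto\langle\Omega,c_H\Omega\rangle$, where $H$ is any representation with vector state $\varphi$. Since $\bA$ is bounded, its GNS representation is one of these. It embeds in all the others, so the state does not depend on the choice. A morphism $f$ of two-faced spaces induces the normal state-preserving homomorphism
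\[
(M(f)c)_{H}=c_{f^*H},
\]
where $f^*H$ is the representation pulled back along $f$.

For $a\in A^{\ell}*A^{r}$, let $J(a)_H$ act as $a$ on $H\subseteq W^{+}(H)$ and as zero on the orthogonal complement. This family is bounded because $\bA$ is, and $J$ is a natural homomorphism which preserves the functionals. For $c\in M(\bA_1\boxdot\bA_2)$, put
\[
\Delta(c)_{H_1,H_2}=D^{+}\,c_{H_1*H_2}\,(D^{+})^*,
\]
where $H_1*H_2$ carries the representation of Definition 2.1. By naturality of $D^{+}$ and $(D^{+})^*$, this family commutes with all operators $W(V_1)\otimes W(V_2)$ and with their adjoints. The commutation theorem $(M_1'\bar{\otimes}M_2')'=M_1\bar{\otimes}M_2$ \cite[Theorem IV.5.9]{T} shows that it belongs to $M(\bA_1)\bar{\otimes}M(\bA_2)$.

Thus $\Delta$ is a natural normal homomorphism. It preserves states since $D^{+}\Omega=\Omega\otimes\Omega$, and it is coassociative since $D^{+}$ is. The state of $M({\mathbf 0})$ is the character $\varepsilon(c)=c_{\mathbb C}$. It is a counit, because $D^{+}$ is the identity when one of the two spaces is ${\mathbb C}$.

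It remains to make the maps unital. Let $F(\bA)\cong M(\bA)\oplus{\mathbb C}$ be obtained by adjoining a new unit, and extend the states and the maps $M(f)$, $J$, $\Delta$ and $\varepsilon$ unitally. All the identities above are preserved.
\done

\begin{Example}
{\rm In this reduction the vector $[w_n]$ of Section 4 is the simple tensor
\[
(\delta_{x_1}R\,\delta_{x_2}R\cdots\delta_{x_n}R)\otimes
(L\,\delta_{y_1}L\,\delta_{y_2}\cdots L\,\delta_{y_n}).
\]
Its supports are lines, so the transfer operators are numbers. For $m\neq n$, the line $S_m\otimes T_n$ is orthogonal to the range of $D^{+}$. The operators $\ell(v)$ and $r(x_my_n)$ then fix it, and $\alpha_{\#}\otimes\beta_{\#}$ moves it to an orthogonal line. Together with (6.1), this gives
\[
C_{m,n}=\delta_{m,n}.
\]
The matrix of traces is the infinite identity matrix, which no finite sum of simple tensors can produce.}
\end{Example}

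\end{document}
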